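# Grokking in Quasi-Polynomial Time: Two-Layer Networks Learn Large-Margin Operation Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking was discovered on operation tables: a network memorizes part of a table such as modular addition or permutation composition, and fills in the rest much later. We prove that this happens for a two-layer tanh network of polynomial width, with both layers trained from a Gaussian initialization by noisy gradient descent with weight decay. The result uses no algebraic structure. It applies to every $n\times n$ table with no overly frequent label that some network with bounded weights represents with margin $1/\mathrm{polylog}(n)$. This includes all abelian, dihedral and symmetric groups. Given a random $1/\mathrm{polylog}(n)$ fraction of the entries, the training error is near zero from time 1 onward, and the test error is near zero from a quasi-polynomial time onward. For Latin squares, and hence for groups, there is first a polynomially long period with 100% training accuracy and 0% test accuracy. The proof does not require the dynamics to mix. It shows that a neuron of a memorizing network can escape over an energy barrier of only polylogarithmic height.

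## 1 Introduction

Power et al. [PBE+22] trained neural networks on a random part of the table of a binary operation and observed two phases:

- **Memorization:** the network fits the observed entries and fails on the others.
- **Grokking:** after much more training on the same data, it predicts the unobserved entries as well.

Xu, Wang, Frei, Vardi and Hu [XWF+23] proved such a transition for a ReLU network on XOR cluster data. Their theorem establishes poor generalization only at the first step, and it covers a bounded number of steps. For operation tables, a common explanation is that training eventually replaces memorization by a more efficient circuit [VSK+23]. This leaves an optimization question: if an efficient circuit exists, must training find it, and how soon? General convergence bounds for wide networks are exponential in the input dimension, which here is the number $n$ of symbols.

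We show that the existence of an efficient circuit suffices, and that it is needed only in the analysis. Suppose some two-layer network with bounded weights computes the table with margin $1/\mathrm{polylog}(n)$. Noisy gradient descent, which knows nothing about that network, then behaves as follows.

(i) **Early catastrophic overfitting.** By time 1 it fits almost all observed entries, and it does so at every later time. On a Latin square it misclassifies every unobserved entry for a polynomially long period.

(ii) **Grokking.** From time $\exp(\mathrm{polylog}\,n)$ onward it classifies almost all unobserved entries correctly.

The hyperparameters are constant in time, both layers share one step size, and the width is polynomial.

The proof rests on a third-order instability. While the network memorizes, its residual correlates with a product $\bar u_a\bar v_b\bar w_c$ of three sign vectors. Moving the three weight vectors of one neuron in these directions has a quadratic cost and a cubic gain. The powers of $n$ cancel, so the resulting barrier is polylogarithmic. The main work is to find such a path in every state that training can reach, including states in which part of the rule has been learned.

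### 1.1 Additional Related Work

**Grokking.** Xu, Vardi and Safran [XVS26] prove end-to-end grokking for ridge regression. The transition from kernel behavior to feature learning is studied in [KBGP24, LJL+24]; the late-phase guarantee of [LJL+24] is convergence to a KKT point. The picture of grokking as a first-order phase transition is due to [RSR24], and its description as noise-driven escape from a metastable phase appears in [EW26]. Our proof gives a quantitative form of that picture.

**Learning operation tables.** Morwani et al. [MEO+24] characterize maximum-margin solutions for group tables. Mohamadi et al. [MLWS24] prove kernel lower bounds for modular addition and show that solutions with small weights generalize, without proving that training reaches them. Feature dynamics are analyzed in [Tia25, HWCY26], and for general groups on the full table in [HWZ+26]. Recent trajectory results for modular addition start from constructed [KS26] or symmetric [Kim26] initializations. None of these works bounds the time from a random initialization to generalization for a general class of partially observed tables, or for permutation composition.

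**Noisy training of wide networks.** Global convergence is known in the mean-field regime [MMN18, WLLM19, Chi22, NWS22], at a cost in width or time that is in general exponential in the dimension. We instead use local stationarity, meaning small relative Fisher information. It was studied for Langevin algorithms in [BCE+22] and developed into a method for slowly mixing chains in [LMR+24]. Our escape paths are related to third-order saddle points [AG16]. The generalization step combines subsampling of a voting classifier [SFBL98] with a PAC-Bayes inequality [Cat07].

## 2 Preliminaries

### 2.1 Notation

Throughout, $n$ is larger than a universal constant. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We write $\mathrm{poly}$ for a quantity bounded by a universal power of $n$. For $h,h'\in\mathbb R^m$, let $\langle h,h'\rangle_m=\frac1m\sum_jh_jh'_j$, with norm $\|h\|_m$. A pair $x=(a,b)\in[n]^2$ is called a cell.

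### 2.2 Data Generation Setting

Fix an operation $\star:[n]^2\to[n]$. For $x=(a,b)$, put $y_{xc}=1$ if $c=a\star b$, and $y_{xc}=-1$ otherwise. The table is a *Latin square* if each label occurs once in every row and once in every column.

**Definition 2.1 (Margin).** The table has margin at least $\gamma$ if there is a distribution $\nu$ over triples $\bar u,\bar v,\bar w\in\{\pm1\}^n$ such that
$$y_{abc}\,\mathbb E_\nu[\bar u_a\bar v_b\bar w_c]\ge\gamma\qquad\text{for all }a,b,c.$$

The training set $\Omega\subseteq[n]^2$ contains each cell independently with probability $q$. The remaining cells form the test set.

### 2.3 Neural Network, Loss Function, and Training Procedure

The network is fully connected, has width $m$, and reads the one-hot encodings of $a$ and $b$. With $\phi=\tanh$ and parameters $\theta=(U,V,W)\in(\mathbb R^{n\times m})^3$, its outputs are
$$f_c(a,b)=\sum_{j=1}^mW_{cj}\,\phi(U_{aj}+V_{bj}),\qquad c\in[n].$$
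It predicts the label with the largest output, and ties count as errors. The training and test errors are the fractions of misclassified cells in the two sets.

We use the one-versus-rest logistic loss with a fixed output bias $-M$:
$$L(\theta)=\sum_{x\in\Omega}\sum_{c=1}^n\ell\big(y_{xc}(f_c(x)-M)\big),\qquad \ell(z)=\log(1+e^{-z}).$$
Adding layerwise weight decay gives
$$L_{\rm reg}=L+\tfrac\lambda2\|W\|_F^2+\tfrac\tau2\big(\|U\|_F^2+\|V\|_F^2\big).$$
Noisy gradient descent with step size $\eta$ is the iteration
$$\theta^{(i+1)}=\theta^{(i)}-\eta\nabla L_{\rm reg}(\theta^{(i)})+\sqrt{2\tau\eta}\,N(0,I).\tag{1}$$
We first analyze its continuous-time form,
$$d\theta_t=-\nabla L_{\rm reg}(\theta_t)\,dt+\sqrt{2\tau}\,dB_t.\tag{2}$$
The initial law $P_0$ has independent entries $U_{aj},V_{bj}\sim N(0,1)$ and $W_{cj}\sim N(0,\sigma^2)$, where $\sigma^2=\tau/\lambda$. This is the stationary law of (2) in the absence of data.

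## 3 Main Results

Let $C$ be a sufficiently large universal constant. One parameter $M$ controls the margin, the sampling rate and the accuracy.

- **(A1)** $\log^2n\le M\le n^{1/400}$.
- **(A2)** The table has margin at least $1/M$, and no label occupies more than $Mn$ cells.
- **(A3)** The sampling rate satisfies $1/M\le q\le0.9$.
- **(A4)** The width satisfies $m\ge n^C$.
- **(A5)** The hyperparameters are $\lambda=m/M^4$ and $\tau=nM^{22}/m$.

Only (A2) concerns the task. The noise in (A5) is small: its direct contribution to an output has variance of order $m\sigma^2=nM^{26}/m$. We have not optimized the exponents.

**Theorem 3.1.** *Under (A1)–(A5), the dynamics (2) satisfy the following. Probabilities and expectations are over the training set, the initialization and the noise.*

- *For every $t\ge1$, the expected training error is at most $1/M$.*
- *If the table is a Latin square, then for every $1\le t\le m/n^C$, with probability at least $1-1/n$ the training error is $0$ and the test error is $1$.*
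- *For every $t\ge m^2\exp(M^{200})$, the expected test error is at most $1/M$.*

For example, take $m=n^{2C}$ and $M=\mathrm{polylog}(n)$ on a Latin square. The network fits by time 1, is still wrong on the whole test set at time $n^C$, and generalizes at all times after $\exp(\mathrm{polylog}\,n)$.

The margin assumption amounts to representability by the architecture being trained.

**Proposition 3.2.**

1. *Up to universal constant factors, the best margin of a table equals the supremum of $\min_{x,c}y_{xc}f_c(x)$ over networks of any width with $|U_{aj}|,|V_{bj}|\le1$ and $\sum_j\max_c|W_{cj}|\le1$.*
2. *A finite group whose irreducible complex representations have dimension at most $d$ has margin $\Omega(d^{-2})$.*
3. *A finite group with a faithful complex representation of dimension $d$ has margin $\Omega(d^{-3})$.*

Thus $M=\log^2n$ satisfies (A2) for all abelian and dihedral groups. Relabeling rows and columns preserves the margin, so modular subtraction and division of nonzero residues are covered too. The symmetric group $S_k$ has order $n=k!$ and a faithful representation of dimension $k\le\log n$, so $M=\log^4n$ suffices for permutation composition.

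**Corollary 3.3.** *Fix $T\ge1$ and $\eta\le1/(m^CT)$. The conclusions of Theorem 3.1 hold for the iterates of (1) at times $t=i\eta\le T$, with the expectation and probability bounds weakened by at most $1/n$. In particular, at polynomial width and $M=\mathrm{polylog}(n)$, quasi-polynomially many gradient steps suffice for generalization.*

## 4 Proof Sketch

This section states the intermediate results. Appendix A contains the full proofs.

Write $Z=(U,V)$, $h_c=mW_{c\cdot}$ and $\phi_x=(\phi(U_{aj}+V_{bj}))_{j\le m}$, so that $f_c(x)=\langle h_c,\phi_x\rangle_m$. The *residual* is $r_{xc}=-\partial L/\partial f_c(x)$. It vanishes outside $\Omega$ and satisfies $0\le y_{xc}r_{xc}\le1$. Our measure of memorization is
$$S=\sum_{a,b}r_{ab,\,a\star b}\in[0,n^2].$$

### 4.1 Properties of the Training Dynamics

For a fixed first layer, the output layer faces the strongly convex problems
$$J_c(h;Z)=\sum_{x\in\Omega}\ell\big(y_{xc}(\langle h,\phi_x\rangle_m-M)\big)+\frac{\|h\|_m^2}{2M^4}.$$
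Let $h_c^*(Z)$ be the minimizers and $J^*(Z)$ the sum of the minima. Let $f^*,r^*,S^*$ denote $f,r,S$ evaluated at $h^*$. For two first layers, put $d(Z,Z')=\max_x\|\phi_x-\phi'_x\|_m$. We write $f_t$ for the network at time $t$.

**Lemma 4.1 (The output layer tracks its optimum).** *For every fixed $\Omega$:*

*(a) For all $Z$ and $c$,*
$$\sum_x|r^*_{xc}|\le2nM^2,\qquad \|h^*_c\|_m^2\le4nM^6,\qquad \sum_c\|h_c^*\|_m^2\le2M^5S^*+1.$$

*(b) The maps $f^*$ and $J^*$ are $\mathrm{poly}$-Lipschitz with respect to $d$. If $|t-s|\le m$, then $\|d(Z_t,Z_s)\|_{L^4}\le\mathrm{poly}\sqrt{|t-s|/m}$.*

*(c) For $t\ge1$, the variable $\|f_t-f^*(Z_t)\|_\infty$ has $L^2$ norm at most $\mathrm{poly}/\sqrt m$.*

Let $\mu_t$ be the law of $\theta_t$ given $\Omega$. It is invariant under permutations of the neurons. The process is reversible with respect to $\pi\propto e^{-L/\tau}P_0$, and its *free energy* is
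$$F(t)=\mathrm{KL}(\mu_t\|P_0)+\mathbb E_{\mu_t}L/\tau.$$
Write $(u,v,w)=(U_{\cdot1},V_{\cdot1},W_{\cdot1}/\sigma)$ for the first neuron in normalized coordinates, and $\nabla_1$ for the gradient in these coordinates. Define
$$I_1(t)=\mathbb E_{\mu_t}\Big\|\nabla_1\log\frac{d\mu_t}{d\pi}\Big\|^2,\qquad I_W(t)=\sigma^2\,\mathbb E_{\mu_t}\Big\|\nabla_W\log\frac{d\mu_t}{d\pi}\Big\|^2.$$

**Lemma 4.2 (Free energy).** *For every fixed $\Omega$, the function $F$ is nonincreasing and $F(0)\le F_0:=2mnM^{-21}$. Moreover, for all $t,\delta>0$,*
$$\int_0^\infty I_1\le m,\qquad \int_0^\infty I_W\le n,\qquad \mathrm{KL}(\mu_t\|\mu_{t+\delta})\le\frac{\delta F_0}{2t}.$$

### 4.2 Proof Sketch for Theorem 3.1

#### 4.2.1 Early Catastrophic Overfitting

At first the network is a kernel machine. Its kernel detects only whether two cells share a row or a column. It therefore favors labels already seen in the row or column of a test cell, and in a Latin square all of those labels are wrong. Monotonicity of the free energy then keeps the training loss small, however the features change.

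**Lemma 4.3.** *For every $\Omega$ and $t\ge1$, we have $\mathbb E_{\mu_t}L\lesssim|\Omega|M^{-2}+1$. The second claim of Theorem 3.1 also holds.*

#### 4.2.2 Late Generalization

During the kernel phase on a Latin square, $S$ is of order $qn^2M^{-3}\ge n^2M^{-4}$. The central step shows that a state with such a large residual cannot be locally stationary.

**Theorem 4.4 (Memorization is unstable).** *Fix $\Omega$ and $t\ge1$. If $I_1(t)\le\exp(-M^{196})$, then $\mathbb E_{\mu_t}S\lesssim n^2M^{-9}$.*

To see why, note that one neuron interacts with the rest of the network through the energy
$$-\frac{M^{-9}}{\sqrt n}\sum_{a,b,c}r_{abc}\,w_c\,\phi(u_a+v_b).$$
Move $u,v,w$ a distance $K$ along $\bar u,\bar v,\bar w$. Each coordinate moves by $K/\sqrt n$. By the margin condition, the mixed third-order term can be made of order at least $K^3M^{-10}S/n^2$, while weight decay costs $K^2$ at second order. If $S\ge n^2M^{-9}$, the gain wins once $K$ is a fixed power of $M$.

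The difficulty is that the interaction can pin a coordinate with curvature of order nearly $\sqrt n$. We use the entropy bound and the analyticity of $\phi$ to show that few coordinates are pinned, and we move only the others.

Finally, a small residual forces small output weights. The network can then be compressed to one that carries little information about $\Omega$.

**Lemma 4.5.** *Let $t\ge1$, and suppose that $\mathbb E_{\mu_t}S\lesssim n^2M^{-9}$ for every $\Omega$. Then the expected number of cells misclassified by $f_t$ is $O(n^2M^{-2})$.*

## 5 Discussion

For tables with no overly frequent label, the existence of a large-margin network is enough for noisy gradient descent to generalize in quasi-polynomial time. Memorizing first does not prevent this, and the argument never identifies the features that are learned.

Several questions remain. Our lower bound on the delay is polynomial and our upper bound is quasi-polynomial, with exponents too large to describe experiments. The proof uses injected noise, a bounded analytic activation, and a loss that separates over labels. It does not cover noiseless gradient descent, ReLU or softmax. It also assumes clean labels, so benign overfitting on corrupted tables is not addressed. Finally, Proposition 3.2 gives no useful bound for groups whose faithful representations all have large dimension.

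## Appendix A: Proofs

### A.1 Conventions and Standard Tools

The exponents hidden in $\mathrm{poly}$ do not depend on $C$. We choose $C$ last, so that every term $\mathrm{poly}\cdot n^{-C/2}$ below is at most $n^{-20}$. By (A1), $e^{-\Omega(M)}$ is smaller than any fixed power of $1/n$. We use the following standard facts.

**(T1) Entropy.** We use the chain rule, convexity, data processing and Pinsker's inequality. Relative to a product measure, the KL divergences of the marginals sum to at most the joint divergence. Also, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|Q)+\log\mathbb E_Qe^g$.

**(T2) Langevin diffusions [BGL14].** The drift in (2) is smooth with linear growth. Hence $\mu_t$ has a smooth positive density, and $\mathrm{KL}(\mu_t\|\pi)$ decreases at rate $\tau\,\mathbb E_{\mu_t}\|\nabla\log(d\mu_t/d\pi)\|^2$. If $Q$ is 1-strongly log-concave, then $\mathrm{KL}(\mu\|Q)\le\frac12\mathbb E_\mu\|\nabla\log(d\mu/dQ)\|^2$.

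**(T3) Girsanov's bound.** Consider two processes with the same initial law, noise $\sqrt{2\tau}\,dB$, and drifts $b,b'$. The KL divergence of the first path law from the second is at most $\frac1{4\tau}\mathbb E\int\|b-b'\|^2dt$, with the expectation under the first.

**(T4) Sampling [Hoe63].** Bernstein's inequality remains valid for sampling without replacement.

**(T5) Polynomial approximation [Tre13].** Let $g$ be real on $\mathbb R$, and analytic and bounded by $A$ on $|\mathrm{Im}\,z|\le1$. Its degree-$k$ Chebyshev truncation $P$ on $[0,3]$ satisfies $|P-g|+|P'-g'|\lesssim Ae^{-\Omega(k)}$ there.

### A.2 Proof of Proposition 3.2

For a real $n\times n\times n$ tensor $T$, let $\|T\|_*$ be the least total weight with which $T$ is a nonnegative combination of sign products $\bar u_a\bar v_b\bar w_c$. A product of three $[-1,1]$-valued vectors has norm at most 1, by independent random rounding. If $y_{abc}T_{abc}\ge\beta$ everywhere, the margin is at least $\beta/\|T\|_*$.

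**Part 1.** Extend $\phi$ from $[-2,2]$ to a smooth odd periodic function. Then $\phi(z)=\sum_k\beta_k\sin(\omega_kz)$ on that interval, with $\sum_k|\beta_k|=O(1)$. The addition formula for sine gives $\|f\|_*=O(1)$ for every network in the stated class. Conversely, four neurons represent a sign product, because
$$\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\phi\Big(\frac{1+\epsilon\bar u_a}2+\frac{1+\epsilon'\bar v_b}2\Big)=\big(\phi(2)-2\phi(1)\big)\,\bar u_a\bar v_b$$
and $\phi(2)\neq2\phi(1)$.

**Part 2.** For a unitary representation $\varrho$ of dimension $d_\varrho$, put
$$T^\varrho_{abc}=d_\varrho^{-1}\,\mathrm{Re}\,\mathrm{tr}\big(\varrho(a)\varrho(b)\varrho(c)^{-1}\big).$$
Expanding the trace gives $\|T^\varrho\|_*\le4d_\varrho^2$. The average of $T^\varrho$ over irreducible representations, with weights $d_\varrho^2/n$, is $\mathbf 1\{c=ab\}$. Subtract $1/2$.

**Part 3.** Average $T^\varrho$ over the Galois conjugates of the faithful representation, each taken in unitary form. The result equals 1 when $c=ab$. Otherwise $\varrho(abc^{-1})$ has an eigenvalue that is a primitive $k$-th root of unity with $k>1$. The primitive $k$-th roots sum to $0$ or $\pm1$, and their average is at most $1/2$. So the result is at most $1-1/(2d)$. Subtract $1-1/(4d)$. ∎

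### A.3 Properties of the Training Dynamics

#### Proof of Lemma 4.1

**(a)** By (A2),
$$J_c(h_c^*)\le J_c(0)\le Mn(M+1)+n^2e^{-M}\le2nM^2.$$
Since $|\ell'|\le\ell$, the first two bounds follow. The optimality condition $h_c^*=M^4\sum_xr^*_{xc}\phi_x$ gives
$$\|h^*_c\|_m^2=M^4\sum_xr^*_{xc}f^*_c(x).$$
If $y_{xc}=-1$, the summand is positive only when $f^*<0$, and then it is at most $|f^*|e^{-|f^*|-M}\le e^{-M}$. If $y_{xc}=1$, it is at most $2Mr^*_{xc}$ when $f^*\le2M$, and at most $f^*e^{M-f^*}\le2Me^{-M}$ otherwise. Summing proves the third bound.

**(b)** Take gradients of $J_c$ with respect to $\langle\cdot,\cdot\rangle_m$. Then
$$\|\nabla J_c(h;Z)-\nabla J_c(h;Z')\|_m\le n^2(1+\|h\|_m)\,d(Z,Z').\tag{3}$$
Together with (a) and $M^{-4}$-strong convexity, this shows that $h^*$, $f^*$ and $J^*$ are $\mathrm{poly}$-Lipschitz.

The output weights satisfy
$$dh_c=\Big(m\sum_xr_{xc}\phi_x-\lambda h_c\Big)dt+m\sqrt{2\tau}\,dB.$$
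So $h_{cj}$ is a stationary Ornstein–Uhlenbeck process of variance $nM^{26}$, plus a term bounded by $mn^2/\lambda=M^4n^2$. Thus $\|h_{cj}\|_{L^4}\le\mathrm{poly}$ at all times, and
$$\|\partial L/\partial U_{aj}\|_{L^4}\le\mathrm{poly}/m.\tag{4}$$
The same decomposition, with decay rate $\tau\ge1/m$, gives $\|U_{aj}\|_{L^4}\le\mathrm{poly}$. The drift of $U_{aj}$ is therefore at most $\mathrm{poly}/m$ in $L^4$, and its noise has variance $2\tau\le\mathrm{poly}/m$ per unit time. The same holds for $V$. This proves the bound on $d(Z_t,Z_s)$.

**(c)** On $[t-1,t]$, let $\xi$ solve $d\xi=-\lambda\xi\,ds+m\sqrt{2\tau}\,dB$ with $\xi_{t-1}=0$, using the Brownian motion that drives $h_c$. It is independent of $Z_{t-1}$, so $\langle\xi_s,\phi_x(t-1)\rangle_m$ is centered with variance at most $\mathrm{poly}/m$. The difference $e=h_c-\xi$ satisfies
$$\dot e_s=-m\nabla J_c(e_s;Z_{t-1})+m\,\epsilon_s,$$
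where, by (3),
$$\|\epsilon_s\|_m\le n^2(1+\|h_c(s)\|_m)\,d(Z_s,Z_{t-1})+\sum_x|\langle\xi_s,\phi_x(t-1)\rangle_m|.$$
The right side has $L^2$ norm at most $\mathrm{poly}/\sqrt m$. Strong convexity gives
$$\|e_t-h_c^*(Z_{t-1})\|_m\le e^{-\lambda}\|e_{t-1}-h_c^*(Z_{t-1})\|_m+m\int_{t-1}^te^{-\lambda(t-s)}\|\epsilon_s\|_m\,ds.$$
Since $m/\lambda=M^4$, this is at most $\mathrm{poly}/\sqrt m$ in $L^2$. Take inner products with $\phi_x(t-1)$, add back $\xi_t$, and use (b) to pass from $Z_{t-1}$ to $Z_t$. ∎

#### Proof of Lemma 4.2

At initialization, $\mathbb EL\le n^2(M+1)+n^3e^{-M}+n^3\sigma\sqrt m\le2n^2M$. Hence $F(0)\le F_0$.

The function $F$ is nonnegative and differs from $\mathrm{KL}(\mu_t\|\pi)$ by a constant. By (T2), it decreases at rate at least $\lambda I_W$. Since $\sigma\le1$ and the neurons are exchangeable, the rate is also at least $\tau mI_1$. The integral bounds follow from $F_0/\lambda\le n$ and $F_0/(\tau m)\le m$.

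Let $P$ be the transition kernel over time $\delta/2$. By reversibility,
$$\mathrm{KL}\big(\mu_s(d\theta)P(\theta,d\theta')\,\big\|\,\mu_{s+\delta/2}(d\theta')P(\theta',d\theta)\big)=F(s)-F(s+\delta/2).$$
The $\theta$-marginals of these two measures are $\mu_s$ and $\mu_{s+\delta}$. Two applications of data processing give, for $s\le t$,
$$\mathrm{KL}(\mu_t\|\mu_{t+\delta})\le\mathrm{KL}(\mu_s\|\mu_{s+\delta})\le F(s)-F(s+\delta/2).$$
Sum over the multiples $s$ of $\delta/2$ in $[0,t]$. There are at least $2t/\delta$ of them, and the right sides sum to at most $F_0$. ∎

### A.4 Proof of Lemma 4.3: Overfitting

**The initial kernel.** Let $g,g'$ be independent standard Gaussians, and put
$$\bar\phi(z)=\mathbb E\phi(z+g),\qquad\kappa_1=\mathbb E\bar\phi(g)^2,\qquad\kappa_2=\mathbb E\big(\phi(g+g')-\bar\phi(g)-\bar\phi(g')\big)^2.$$
Both constants are positive, because $\phi$ is strictly increasing and not affine. Set $\kappa=2\kappa_1+\kappa_2\le1$ and $\phi_x^\perp=\phi_x-\bar\phi(U_{a\cdot})-\bar\phi(V_{b\cdot})$. Since $\phi$ is odd, at initialization
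$$\langle\phi_x,\phi_{x'}\rangle_m\approx\kappa_1\mathbf 1\{a=a'\}+\kappa_1\mathbf 1\{b=b'\}+\kappa_2\mathbf 1\{x=x'\},$$
$$\langle\phi^\perp_x,\phi_{x'}\rangle_m\approx\langle\phi^\perp_x,\phi^\perp_{x'}\rangle_m\approx\kappa_2\mathbf 1\{x=x'\}.$$
Here and below, $\approx$ means equality up to $\mathrm{poly}/\sqrt m$ in $L^2$.

Let $\Omega_c$ be the set of training cells with label $c$. The weights $h_c=(2M/\kappa_2)\sum_{x\in\Omega_c}\phi_x^\perp$ give $f_c(x)\approx2M\,\mathbf 1\{x\in\Omega_c\}$ and $\|h_c\|_m^2\approx4M^2|\Omega_c|/\kappa_2$. Therefore, for fixed $\Omega$,
$$\mathbb EJ^*(Z_0)\lesssim|\Omega|M^{-2}+1.\tag{5}$$

**The loss at all later times.** By Lemma 4.2 there is $t_0\in(0,1)$ with $I_W(t_0)\le n$. Superscripts denote marginals. The chain rule gives
$$F(t_0)=\mathrm{KL}(\mu_{t_0}^Z\|P_0^Z)+\mathbb E\,\mathrm{KL}\big(\mu_{t_0}(\cdot\mid Z)\,\|\,\pi(\cdot\mid Z)\big)+\mathbb E\,\Phi(Z_{t_0}),$$
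where $\Phi(Z)=\min_Q\{\mathrm{KL}(Q\|P_0^W)+\mathbb E_{W\sim Q}L/\tau\}$. We bound the three terms.

- Compare (2) with the process whose $Z$-drift omits $\nabla_ZL$. In that process $Z$ keeps the law $P_0^Z$. By (T3) and (4), the first term is at most $\mathrm{poly}$.
- Given $Z$, the law of $W/\sigma$ under $\pi$ is 1-strongly log-concave. By (T2), the second term is at most $n/2$.
- Taking $Q=N(h^*/m,\sigma^2I)$ gives $\tau\Phi(Z)\le J^*(Z)+n^3\sigma\sqrt m$.

Since $\tau\le\mathrm{poly}/m$, Lemma 4.1(b) now yields, for $t\ge1$,
$$\mathbb E_{\mu_t}L\le\tau F(t)\le\tau F(t_0)\le\mathbb EJ^*(Z_0)+1.$$
Together with (5), this proves the first claim.

**Latin squares.** Let $M'$ solve $M'=\kappa M^4/(1+e^{M'-M})$. Comparing the two sides at the endpoints shows that $M\le M'\le M+4\log M$. At $Z_0$, put $h_c^\circ=(M'/\kappa)\sum_{x\in\Omega_c}\phi_x$. Each $\Omega_c$ meets a row or column at most once, so $\langle h^\circ_c,\phi_x\rangle_m\approx f_c^\circ(x)$, where
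$$f^\circ_c(a,b)=\frac{M'}\kappa\Big(\kappa_1\mathbf 1\{\Omega_c\text{ meets row }a\}+\kappa_1\mathbf 1\{\Omega_c\text{ meets column }b\}+\kappa_2\mathbf 1\{(a,b)\in\Omega_c\}\Big).$$
On $\Omega_c$ we have $f_c^\circ=M'$, and the residual of $f^\circ$ is exactly $M'/(\kappa M^4)$. Elsewhere $f_c^\circ\le2\kappa_1M'/\kappa\le M-\Omega(M)$, so the residual has size $e^{-\Omega(M)}$. Consequently $\|\nabla J_c(h_c^\circ;Z_0)\|_m$ is at most $n^2e^{-\Omega(M)}+\mathrm{poly}/\sqrt m$ in $L^2$.

By strong convexity and Lemma 4.1(b,c), for $1\le t\le m/n^C$ the variable $\|f_t-f^\circ\|_\infty$ has $L^2$ norm at most $n^{-10}$.

On a training cell, the true label wins under $f^\circ$ by at least $\kappa_2M'/\kappa$. On a test cell, the true label has $f^\circ=0$, because it occurs nowhere else in that row or column. Any label observed in the same row has $f^\circ\ge\kappa_1M'/\kappa$. With probability $1-O(ne^{-n/M})$, every row contains a training cell and the test set is nonempty. Markov's inequality completes the proof. ∎

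### A.5 Proof of Theorem 4.4: Instability of Memorization

Put $D=M^{13}$. Call a point $z$ *regular* for a function $g$ if
$$|g'(z')|\le D\,(1+|g(z)|)\qquad\text{whenever }|z'-z|\le1/D.$$
The following is a simple form of Cartan's estimate for logarithmic derivatives.

**Lemma A.1.** *Let $\hat g(z)=\sum_i\beta_i\phi'(z+z_i)$, with real $\beta_i,z_i$ and $\sum_i|\beta_i|\le n^3$. There is a set of Lebesgue measure at most $4M^{-10}$, determined by $\hat g$, outside which every $z\in[1,2]$ is regular for every $g$ satisfying $|g-\hat g|,|g'-\hat g'|\le1$.*

*Proof.* By (T5), a real polynomial $P$ of degree at most $M$ satisfies $|P-\hat g|,|P'-\hat g'|\le1$ on $[0,3]$. Exclude the real points within $2M^{-11}$ of a complex root of $P+\mathrm i$.

For a remaining $z\in[1,2]$, we have $|P'/(P+\mathrm i)|\le M^{12}$ within distance $1/D$ of $z$. Integrating this bound gives, on the same interval,
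$$|P(z')+\mathrm i|\le2|P(z)+\mathrm i|\le2(|g(z)|+3).$$
Hence $|g'(z')|\le2+2M^{12}(|g(z)|+3)\le D(1+|g(z)|)$. ∎

Fix $\Omega$ and $t$ as in the theorem, and write $\mu=\mu_t$. Expectations without a subscript are under $\mu$.

#### Step 1: The energy of one neuron

Let $\tilde r$ be the residual of the network with neuron 1 deleted. It does not depend on $(u,v,w)$, and $y_{abc}\tilde r_{abc}\ge0$. Write $\tilde r_{ab}=(\tilde r_{abc})_c$, and define
$$\rho=\frac\sigma\tau=\frac{M^{-9}}{\sqrt n},\qquad G(u,v,w)=\rho\sum_{a,b}\langle\tilde r_{ab},w\rangle\,\phi(u_a+v_b).$$
Let $\mathcal E$ be the negative log-density of $\pi$. Up to a function of the other neurons,
$$\mathcal E=\tfrac12\big(\|u\|^2+\|v\|^2+\|w\|^2\big)-G(u,v,w)+\mathrm{Rem}.$$
Neuron 1 changes the output $f_c(x)$ by at most $\sigma|w_c|$. Taylor's theorem and $\sigma^2/\tau=1/\lambda$ bound $|\mathrm{Rem}|$, $|\partial_{u_a}\mathrm{Rem}|$ and $|\partial_{v_b}\mathrm{Rem}|$ by $n^2\|w\|^2/\lambda$. Thus, whenever $\|w\|^2\le9n$,
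$$|\mathrm{Rem}|,\ |\partial_{u_a}\mathrm{Rem}|,\ |\partial_{v_b}\mathrm{Rem}|\le1,\qquad\|r-\tilde r\|_\infty\le n^{-10}.\tag{6}$$

For a triple $(\bar u,\bar v,\bar w)$ from Definition 2.1, define
$$g_a(z)=\rho\sum_b\langle\tilde r_{ab},w\rangle\,\phi'(z+v_b),$$
$$\tilde g_b(z;u)=\rho\sum_a\langle\tilde r_{ab},w\rangle\,\phi'(u_a+z),\qquad p_b(z;u)=\rho\sum_a\langle\tilde r_{ab},\bar w\rangle\,\phi'(u_a+z).$$
The first two are the partial derivatives of $G(u,v,w)$ in $u_a$ and $v_b$, as functions of that coordinate. They do not depend on the triple. The third is the partial derivative of $G(u,v,\bar w)$ in $v_b$.

#### Step 2: Few coordinates are pinned

Let $\hat r$ be $r$ rounded to multiples of $n^{-10}$. Its entropy is at most $n^4$, so
$$\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid\hat r)\,\|\,P_0\big)\le F_0+n^4.$$
The neurons remain exchangeable given $\hat r$. By (T1), the conditional law of $(u,v,w)$ has expected divergence at most $3nM^{-21}$ from $N(0,I)$. The chain rule and Pinsker's inequality then give
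$$\frac1n\sum_a\mathbb E\,\mathrm{TV}\big(\mathrm{law}(u_a\mid v,w,\hat r),\,N(0,1)\big)\lesssim M^{-10},\tag{7}$$
and the same with $u$ and $v$ exchanged.

Let $\mathcal W=\{\|w\|^2\le4n\}$. Its complement has Gaussian probability $e^{-\Omega(n)}$, so the last inequality in (T1) gives $\mu(\mathcal W^c)\lesssim M^{-21}$.

Put $\mathcal I=[5/4,7/4]$. Call row $a$ *free* if $u_a\in\mathcal I$ and $|g_a'|\le M^{37}$ within distance $1/D$ of $u_a$. Define free columns in the same way, using $v_b$ and $\tilde g_b(\cdot\,;u)$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal W}\cdot\#\{a:u_a\in\mathcal I,\ a\text{ is not free}\}\big]\lesssim nM^{-10},\tag{8}$$
and likewise for columns.

On $\mathcal W$, replacing $\tilde r$ by $\hat r$ in $g_a$ gives a function $\hat g$ as in Lemma A.1, and $\hat g$ is determined by $(v,w,\hat r)$. By (7), the expected number of rows for which $\mathcal W$ holds and $u_a\in\mathcal I$ is not regular for $g_a$ is $O(nM^{-10})$.

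To bound $g_a(u_a)$ itself, consider
$$\zeta(z)=\mathbf 1_{\mathcal W}\,\mathrm{sgn}(g_a(z))\,\mathrm{dist}\big(z,\{g_a=0\}\cup(1,2)^c\big).$$
This function is 1-Lipschitz, is supported in $[1,2]$, and does not depend on $u$. Integration by parts in $u_a$ gives $\mathbb E[\zeta'(u_a)+\zeta(u_a)\,\partial_{u_a}\log\mu]=0$. Moreover,
$$\partial_{u_a}\log\mu=-u_a+g_a(u_a)-\partial_{u_a}\mathrm{Rem}+\partial_{u_a}\log(d\mu/d\pi).$$
By (6) and $I_1\le1$, the nonnegative variable $\zeta(u_a)g_a(u_a)$ has expectation $O(1)$.

Suppose that $\mathcal W$ holds, $u_a\in\mathcal I$ is regular, and $|g_a(u_a)|\ge M^{23}$. Then $g_a$ has no zero within $1/(2D)$ of $u_a$, so $\zeta(u_a)g_a(u_a)\ge M^{10}/2$. This event has probability $O(M^{-10})$. If instead $|g_a(u_a)|<M^{23}$, regularity shows that the row is free. This proves (8). The argument for columns is identical.

Next let
$$\mathcal G=\mathcal W\cap\Big\{\max_c\sum_x|\tilde r_{xc}|\le4nM^2\Big\}.$$
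By Lemma 4.1(a,c) and (6), $\mu(\mathcal G^c)\lesssim M^{-21}$. Call column $b$ *good* if it satisfies all of the following:

1. It is free.
2. $\sum_{a,c}|\tilde r_{abc}|(1+|w_c|)\le nM^{12}$.
3. With $\nu$-probability at least $1-1/(4M)$, the point $v_b$ is regular for $p_b(\cdot\,;u)$.

On $\mathcal G$, the sums in condition 2 total at most $12n^2M^2$, so at most $12nM^{-10}$ columns violate it. For each fixed triple, Lemma A.1 and (7) apply to $p_b$ as they did to $g_a$. Averaging over $\nu$ and using Markov's inequality, on $\mathcal G$ an expected $O(nM^{-9})$ columns have $v_b\in\mathcal I$ and violate condition 3.

Finally, apply (7) first to $u_a$ and then to $v_b$. With $p_0=\mathbb P(N(0,1)\in\mathcal I)$, this gives
$$\mathbb E\sum_{a,b}\hat r_{ab,\,a\star b}\,\mathbf 1\{u_a,v_b\in\mathcal I\}\ge p_0^2\,\mathbb ES-O(n^2M^{-10}).$$
Each row or column contributes at most $n$ to this sum. Discarding the exceptional rows and columns, and the event $\mathcal G^c$, we obtain
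$$\mathbb ES\lesssim\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{a\text{ free}}\ \sum_{b\text{ good}}\tilde r_{ab,\,a\star b}\Big]+n^2M^{-9}.\tag{9}$$

#### Step 3: Escape routes are rare

Fix a triple $(\bar u,\bar v,\bar w)$, and set
$$\alpha=M^{60}/\sqrt n,\qquad\Lambda=M^{64},\qquad D'=M^{37},\qquad R=M^{98},\qquad B=M^{195}.$$
By (A1), $\alpha D\le\alpha D'\le1/2$ and $R\le\sqrt n$. We define three moves of neuron 1. In each, a parameter $s$ runs from $0$ to either $+1$ or $-1$.

**Move 1.** Send $u_a$ to $u_a+s\alpha\bar u_a\chi_a(u_a)$ for every $a$, where
$$\chi_a(z)=\min\Big\{1,\ D\,\mathrm{dist}\big(z,\{|g_a'|>M^{37}\}\cup(1,2)^c\big)\Big\}.$$
Call the two endpoints $u^+$ and $u^-$. Free rows have $\chi_a(u_a)=1$.

**Move 2.** Let $u'$ be the current value of the first block. Send $v_b$ to $v_b+s\alpha\tilde\chi_b(v_b)$ for every $b$, where
$$\tilde\chi_b(z)=\mathrm{sgn}(p_b(z;u'))\,\min\Big\{1,\ D'\,\mathrm{dist}\big(z,\{|\tilde g_b'(\cdot\,;u')|>\Lambda\}\cup\{p_b(\cdot\,;u')=0\}\big)\Big\}.$$

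**Move 3.** Send $w$ to $w+sR\bar w/\sqrt n$.

The function $\chi_a$ is $D$-Lipschitz and does not depend on $u$. The function $\tilde\chi_b$ is $D'$-Lipschitz and, given the current $u'$, does not depend on $v$. So, with the other blocks held fixed, each move applies an increasing bi-Lipschitz bijection to every coordinate of one block. By Fubini's theorem, the change-of-variables formula holds with Jacobian equal to the product of the one-dimensional derivatives.

A *route* is one of the move sequences $(1)$, $(1,2)$, $(1,3)$, $(1,2,3)$, together with a sign for each move. There are 18 routes. Parametrize a route with $k$ moves by maps $\Psi_s$, $0\le s\le k$, and define its cost by
$$\Delta_s(\theta)=\mathcal E(\Psi_s\theta)-\mathcal E(\theta)-\log\mathrm{Jac}\,\Psi_s(\theta).$$
Then, for every nonnegative function $g$,
$$\int g(\Psi_s\theta)\,e^{-\Delta_s(\theta)}\,d\pi(\theta)=\int g\,d\pi.\tag{10}$$
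Say that $\theta$ *escapes* if some route has $\Delta_s\le10B$ throughout and $\Delta_k\le-M$.

Let $\psi=\sqrt{d\mu/d\pi}$, so that $\int\|\nabla_1\psi\|^2d\pi=I_1/4$. Every route has speed at most $R$, hence
$$\psi(\theta)^2\le2\psi(\Psi_k\theta)^2+6R^2\int_0^k\|(\nabla_1\psi)(\Psi_s\theta)\|^2\,ds.$$
Integrate against $\pi$ over the points that escape by this route. On that set, $1\le e^{-M}e^{-\Delta_k}$ and $1\le e^{10B}e^{-\Delta_s}$. Applying (10) and summing over routes gives
$$\mu(\theta\text{ escapes})\lesssim e^{-M}+R^2e^{10B}I_1\lesssim e^{-M}.\tag{11}$$

#### Step 4: Consequences of not escaping

Keep the triple fixed, and let $\theta\in\mathcal G$ be a point that does not escape. We ignore the null set on which a Jacobian is undefined.

In Moves 1 and 2, each coordinate travels at most half its distance to the set appearing in its cutoff. So a moving coordinate sees $|g_a'|\le M^{37}$ in Move 1, and $|\tilde g_b'|\le\Lambda$ in Move 2. Also, $G$ is a sum of one-variable functions of the coordinates of the moving block. By Taylor's theorem and (6), the cost added by either move has the form
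$$\beta s+O\big(n\alpha^2(\Lambda+D'^2)\big)=\beta s+O(M^{194}),$$
where $\beta$ does not depend on $s$. The term $D'^2$ accounts for the log-Jacobian. The error is at most $B$.

If $|\beta|>2B$ in Move 1, the downhill sign gives an escape. So the cost along Move 1 is at most $3B$ for both signs. If $|\beta|>5B$ in a subsequent Move 2, the downhill sign again gives an escape. So the total cost along Moves 1 and 2 is at most $9B$ for all choices of signs.

Move 3, started from a point $(u',v',w)$, adds a cost of at most
$$sR\,\Xi(u',v')+\tfrac12s^2R^2+1,\qquad\Xi(u',v')=\frac{\langle w,\bar w\rangle-G(u',v',\bar w)}{\sqrt n}.$$
Since $R^2=MB$, the downhill sign gives an escape whenever $|\Xi|\ge R$.

Fix $u'\in\{u^+,u^-\}$, and let $v'$ be the endpoint of Move 2 at $s=1$. The routes $(1,3)$ and $(1,2,3)$ show that $|\Xi(u',v)|<R$ and $|\Xi(u',v')|<R$. Subtracting,
$$\sum_b\int_{v_b}^{v'_b}p_b(z;u')\,dz=G(u',v',\bar w)-G(u',v,\bar w)\le2R\sqrt n.\tag{12}$$
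Every integral is nonnegative, because $v_b$ moves in the direction of the sign of $p_b$ and crosses no zero of it.

Now let $b$ be good, with $v_b$ regular for $p_b(\cdot\,;u)$. By condition 2, replacing $u$ by $u'$ changes each of $p_b$, $p_b'$ and $\tilde g_b'$ uniformly by
$$O(\rho\alpha\,nM^{12})=O(M^{63})\le\Lambda/2.$$
Put $A_b=|p_b(v_b;u')|$. Within distance $1/D$ of $v_b$, we obtain
$$|\tilde g_b'(\cdot\,;u')|\le\Lambda,\qquad|p_b'(\cdot\,;u')|\le D(A_b+3\Lambda).$$
Within distance $1/D'$ of $v_b$, the function $p_b(\cdot\,;u')$ therefore differs from its value at $v_b$ by at most $M^{-24}A_b+3M^{40}$.

If $A_b\ge12M^{40}$, this is at most $A_b/2$. Then $|\tilde\chi_b(v_b)|=1$, and the $b$-th integral in (12) is at least $\alpha A_b/2$. Since $R\sqrt n/\alpha=nM^{38}$, we conclude that, for both signs,
$$\sum_{b\text{ good}}|p_b(v_b;u^\pm)|\ \mathbf 1\{v_b\text{ is regular for }p_b(\cdot\,;u)\}\lesssim nM^{40}.\tag{13}$$

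#### Step 5: Using the margin

By (11) and Markov's inequality, outside a set of $\mu$-probability $O(Me^{-M})$ the point $\theta$ escapes with $\nu$-probability at most $1/(4M)$. Fix such a $\theta\in\mathcal G$. For a good column $b$, put
$$\omega_{ab}=\phi'\big(u_a+v_b-\alpha\chi_a(u_a)\big)-\phi'\big(u_a+v_b+\alpha\chi_a(u_a)\big),\qquad Y_b=\rho\sum_a\omega_{ab}\|\tilde r_{ab}\|_1.$$
These quantities do not depend on the triple. When $\chi_a(u_a)\ne0$, both arguments of $\phi'$ lie in $[2,4]$, where $-\phi''\asymp1$. Hence $\omega_{ab}\asymp\alpha\chi_a(u_a)\ge0$.

Because $\bar u_a=\pm1$, we have the exact identity
$$X_b:=\bar v_b\big(p_b(v_b;u^-)-p_b(v_b;u^+)\big)=\rho\sum_{a,c}\omega_{ab}\,\tilde r_{abc}\,\bar u_a\bar v_b\bar w_c.$$
Thus $|X_b|\le Y_b$ for every triple. Since $\tilde r_{abc}=y_{abc}|\tilde r_{abc}|$, the margin assumption gives $\mathbb E_\nu X_b\ge Y_b/M$.

Discard the triples for which $\theta$ escapes or $v_b$ is not regular. They have total $\nu$-mass at most $1/(2M)$, so
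$$\mathbb E_\nu\big[\,|X_b|\ \mathbf 1\{\text{no escape, }v_b\text{ regular}\}\big]\ge\frac{Y_b}{2M}.$$
Summing over good columns and applying (13) gives $\sum_{b\text{ good}}Y_b\lesssim nM^{41}$. Free rows have $\rho\,\omega_{ab}\asymp\rho\alpha=M^{51}/n$. Therefore
$$\sum_{a\text{ free}}\ \sum_{b\text{ good}}\|\tilde r_{ab}\|_1\lesssim n^2M^{-10}.$$
On the excluded set, the sum in (9) is at most $n^2$. Hence (9) gives $\mathbb ES\lesssim n^2M^{-9}$. ∎

### A.6 Proof of Lemma 4.5: Generalization

**Compression.** Put $H=4nM^6$, $k=\lceil HM\rceil$ and $h^*=h^*(Z_t)$. Choose a uniformly random ordered list $\mathcal J$ of $k$ distinct neurons. With independent standard Gaussians $g_{cj}$, define
$$\hat h_{cj}=h^*_{cj}\mathbf 1\{|h^*_{cj}|\le20H\}+\sqrt{k/M}\,g_{cj},\qquad\hat f_c(x)=\frac1k\sum_{j\in\mathcal J}\hat h_{cj}\,(\phi_x)_j.$$
There are three sources of error relative to $f^*$.

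- Since $\|h^*_c\|_m^2\le H$, truncation changes each output by at most $1/20$.
- The sampled terms are bounded by $20H$ and have variance at most $H$. By (T4), sampling changes an output by more than $1/20$ with probability $e^{-\Omega(M)}$.
- The Gaussian term has variance at most $1/M$, so it exceeds $1/20$ in size with probability $e^{-\Omega(M)}$.

By a union bound and Lemma 4.1(c), we have $\|\hat f-f_t\|_\infty\le1/5$ with probability at least $1-1/n$.

Let $\mathcal B$ be the set of all cells $x\in[n]^2$ such that $y_{xc}(\hat f_c(x)-M)\le1/2$ for some $c$. On the event above, $\mathcal B$ contains every cell misclassified by $f_t$. On the same event, every cell of $\mathcal B\cap\Omega$ contributes at least $\ell(1)$ to $L(\theta_t)$. By Lemma 4.3,
$$\mathbb E|\mathcal B\cap\Omega|\lesssim qn^2M^{-2}.\tag{14}$$

**Information.** Let $\hat\theta$ list the first-layer weights of the sampled neurons and their weights $\hat h$, without their indices. It determines $\mathcal B$. Let $Q$ be the product law with $N(0,1)$ first-layer entries and $N(0,k/M)$ output entries. It does not depend on $\Omega$.

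By exchangeability and (T1), the sampled first layer has divergence at most $kF_0/m$ from its law under $Q$. The chain rule and convexity bound the contribution of the output weights, giving
$$\mathrm{KL}\big(\mathrm{law}(\hat\theta\mid\Omega)\,\|\,Q\big)\le\frac{kF_0}m+\frac M2\,\mathbb E_{\mu_t}\sum_c\|h_c^*\|_m^2.$$
The first term is $O(n^2M^{-14})$. Lemma 4.1(c) gives $\mathbb E_{\mu_t}S^*\le\mathbb E_{\mu_t}S+1$. By Lemma 4.1(a) and the hypothesis, the second term is $O(n^2M^{-3})$.

**Change of measure.** For any fixed set $\mathcal B$ of cells,
$$\mathbb E_\Omega\,e^{-|\mathcal B\cap\Omega|}=\big(1-q(1-e^{-1})\big)^{|\mathcal B|}\le e^{-q|\mathcal B|/2}.$$
Apply the last inequality in (T1) to the joint law of $(\Omega,\hat\theta)$, with reference measure $\mathrm{law}(\Omega)\otimes Q$. This yields
$$\tfrac q2\,\mathbb E|\mathcal B|\le\mathbb E|\mathcal B\cap\Omega|+O(n^2M^{-3}).$$
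By (14) and $q\ge1/M$, we get $\mathbb E|\mathcal B|\lesssim n^2M^{-2}$. Failure of the approximation event adds at most $n$ misclassified cells in expectation. ∎

### A.7 Proof of the Main Theorem

#### Proof of Theorem 3.1

Except with probability $e^{-n}$, the training set has at least $qn^2/2$ cells and the test set has at least $n^2/20$ cells. A misclassified training cell contributes at least $\log2$ to $L$. So Lemma 4.3 bounds the expected training error by $O(M^{-2})\le1/M$, which is the first claim. The second claim is part of Lemma 4.3.

For the third claim, fix $\Omega$ and $t\ge m^2\exp(M^{200})$. Since $\int I_1\le m$, there is $\delta\in(0,2m\exp(M^{196})]$ with $I_1(t+\delta)\le\exp(-M^{196})$. Theorem 4.4 gives
$$\mathbb E_{\mu_{t+\delta}}S\lesssim n^2M^{-9}.$$
By Lemma 4.2 and Pinsker's inequality,
$$\mathrm{TV}(\mu_t,\mu_{t+\delta})\le\sqrt{\delta F_0/t}\le e^{-M}.$$
Since $0\le S\le n^2$, it follows that $\mathbb E_{\mu_t}S\lesssim n^2M^{-9}$. This holds for every $\Omega$, so Lemma 4.5 bounds the expected test error by $O(M^{-2})\le1/M$. ∎

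#### Proof of Corollary 3.3

Interpolate (1) by a process whose drift is frozen during each step. Since $\eta\lambda\le1$ and $\eta\tau\le1$, the moment bounds in the proof of Lemma 4.1(b) hold for this process too, with geometric sums in place of integrals. Within one step it therefore moves by at most $m^{O(1)}\sqrt\eta$ in $L^4$.

The Hessian of $L_{\rm reg}$ has norm at most $m^{O(1)}(1+\|W\|_F)$. So the frozen drift differs from the drift of (2) by at most $m^{O(1)}\sqrt\eta$ in $L^2$. By (T3), the divergence between the two path laws on $[0,T]$ is at most $m^{O(1)}\eta T\le n^{-2}$ for large $C$. Pinsker's inequality bounds their total variation distance by $1/n$, and all quantities in Theorem 3.1 lie in $[0,1]$. ∎
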